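\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\En}{\mathcal E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ns}{\mathcal N}
\newcommand{\Jet}{\mathcal J}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{The Price of Causality in Linear Control with $L^\infty$ and Quadratic Integral Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Objectives that add the peak of a trajectory to an integral cost are usually optimized with the exogenous input known over the whole horizon. A feedback controller sees only the past. We determine the resulting loss for linear time-invariant systems with unconstrained controls, when the cost is a quadratic integral plus the squared peak of an output. The system is assumed stabilizable, and detectable through the two costs together. The loss is the best worst-case ratio to the clairvoyant optimum over a known horizon $T$.

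The answer is decided by the modes that the integral cost does not observe. The ratio is bounded if they all decay, and is of order $T$ if one grows exponentially. In the remaining marginal case, which includes buffers, integrator chains and undamped oscillators, it is asymptotic to $(1-\frac1{2k})^2(\log T/\log\log T)^2$. Here $k$ is the size of the largest unobserved Jordan block on the imaginary axis. No other feature of the system enters the constant.

In the marginal case we also show that every linear policy loses a power of $T$, and that the smallest such block determines how long a forecast is needed for a bounded ratio.

Finally, for a fluid queue with unrestricted service rate, we find the asymptotically best factor within which a causal policy can meet given targets for peak congestion, cumulative congestion and server cost.
\end{abstract}

\section{Introduction}
A controlled system is often judged both by the cost that it accumulates and by the worst level that it reaches. The first is an integral and the second is an $L^\infty$ norm \cite{BI}. Dhiman, Kavitha and Hemachandra \cite{DKH} study the sum of the two. They prove that optimal relaxed controls exist, approximate the problem by smooth ones, and compute the trade-off between peak and cumulative congestion in a fluid queue. They also ask for a Hamilton--Jacobi--Bellman equation, the usual route to feedback.

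When the exogenous input is known, such equations can be obtained by adding the running maximum to the state (see \cite{BPZ,MRR}). The resulting feedback, like the solutions computed in \cite{DKH}, depends on the entire future of the input. This leaves a basic design question: \textit{how much of the optimal trade-off can be achieved by a controller that sees only the past?}

We answer this question for the system and objective
\begin{align}
\dot x&=Ax+Bu+w,\qquad x(0)=0,\label{sys}\\
J_T(w;u)&=\int_0^T\big(|Dx|^2+|u|^2\big)\,dt+\sup_{t\le T}|Cx(t)|^2,\label{cost}
\end{align}
with arbitrary input $w$ and unconstrained control $u$. We assume that the system is stabilizable, and detectable from $(Cx,Dx)$. Let $\CR(T)$ be the best factor within which a causal policy can stay of $\min_uJ_T(w;u)$, for all $w$. Call a mode \textit{hidden} if it is unobservable from $Dx$, so that only the peak term can penalize it. Our main result (Theorem~\ref{main}) is that, as $T\to\infty$,
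\[
\CR(T)=\begin{cases}
O(1)&\text{if all hidden modes decay},\\
\Theta(T)&\text{if a hidden mode grows exponentially},\\
\Big(1-\dfrac1{2k}+o(1)\Big)^2\Big(\dfrac{\log T}{\log\log T}\Big)^2&\text{otherwise},
\end{cases}
\]
where $k$ is the size of the largest hidden Jordan block on the imaginary axis. The last, marginal, case is the substance of the paper. Its constant does not depend on the dimension, the frequencies, the actuators or the trade-off weights.

The mechanism is as follows. A clairvoyant controller with peak allowance $1$ absorbs a sudden displacement of size $2$ by moving slowly to the far side beforehand. A causal controller can only react. If displacements arrive at shorter and shorter intervals, it either spends much more than its rival or falls behind by $2$ each time. This gives the lower bound.

For the upper bound, we remove the higher derivatives of the hidden motion by a causal thresholding filter. We then follow what remains at a speed that is exponential in the estimated lag.

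Two further results concern the marginal case. Every linear policy loses a power of $T$, even if it knows the future (Theorem~\ref{linear}). Further, if $\underline k$ is the size of the \textit{smallest} hidden block on the imaginary axis, a forecast of length $T^{1/(2\underline k)}$ restores a bounded ratio, and no smaller power of $T$ does (Theorem~\ref{forecast}).

\subsection*{Connection to competitive control}
The closest work is on quadratic integral costs in discrete time. Goel and Hassibi \cite{GH} construct the controller with the best ratio, and Sabag, Lale and Hassibi \cite{SLH} give a formula for that ratio; see also \cite{Shi,Yu}. Under their assumptions the ratio is bounded in the horizon, and the optimal controller is linear. The first line of the display above belongs to that regime. Our results show that a peak term can destroy both properties.

Peak charges have been studied for particular online storage and procurement problems (e.g., \cite{BJL,BLC}), where the peak is that of the purchasing rate. We know of no earlier determination of the ratio for \eqref{cost}.

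We use several known devices. Release rates governed by the level of an enlarged buffer appear in jitter control \cite{MP}. Exponential potentials and restarts with a growing guess of the optimum are standard in online algorithms \cite{AAF}. Our filter combines soft thresholding \cite{Don}, a one-sided reproducing formula of the kind used in \cite{Ry}, and Hedberg's splitting of scales \cite{Hed}.

\subsection*{Queueing $L^\infty$ control}
The queue of \cite{DKH} has a nonnegative state and a linear congestion cost, so we treat it separately, with the bound on the service rate removed. At a point $(P,Q,U)$ of its three-objective frontier, the loss due to causality is governed by the dimensionless number $QU/P^3$. An explicit memoryless feedback is asymptotically optimal as this number grows (Theorem~\ref{queue}).

Section~\ref{s2} describes the model. Section~\ref{s3} proves the lower bounds and Section~\ref{s4} constructs the matching policy. Forecasts and linear policies are considered in Section~\ref{s5} and the queue in Section~\ref{s6}. Section~\ref{s7} concludes.

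\section*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm on the interval under consideration, and $\|z\|_{2,\infty}=\|z\|_2+\|z\|_\infty$. The oscillation of $q$ on $I$ is $\osc_Iq$. Outside Section~\ref{s6},
\[
L:=\log T/\log\log T .
\]
Positive constants $K,c$ may change from line to line. They depend on the system and on any parameters shown as subscripts, but not on the horizon, the input or the policy. Terms $o(\cdot)$ refer to $T\to\infty$ with the other parameters fixed, and are uniform in the input and the policy.

\section{Model description}\label{s2}
In \eqref{sys}--\eqref{cost}, $x(t)\in\mathbb R^n$, and $u,w$ are square integrable. Trade-off weights are absorbed into $B,C,D$. The cost is continuous and strongly convex in $u$, so the clairvoyant value $J_T^*(w):=\min_uJ_T(w;u)$ has a unique minimizer. The running cost of a trajectory on an interval $I$ is
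\[
\En(I):=\int_I\big(|Dx|^2+|u|^2\big)\,dt .
\]

\begin{Def}[Competitive ratio]
A \textit{policy with forecast} $H\ge0$ is a map $\pi:w\mapsto u$ such that, for each $t$, the restriction of $u$ to $[0,t]$ is determined by that of $w$ to $[0,t+H]$. It is \textit{causal} if $H=0$. Its \textit{ratio} is the least $\kappa\ge1$ such that $J_T(w;\pi w)\le\kappa J_T^*(w)$ for all $w$. The infimum of these ratios is $\CR_H(T)$, and $\CR:=\CR_0$.
\end{Def}

Policies may be nonlinear, have memory and depend on $T$.

\subsection{Some applications}
\subsubsection{Inventory networks} Let $A=0$ and $C=I$, and let $B$ have full row rank. If some combination of stocks carries no running cost ($\ker D\ne0$), then $k=1$ and $\CR(T)\sim L^2/4$, whatever the size of the network.

\subsubsection{Storage with ramping costs} Let $x_1$ be a storage level and $x_2$ a production rate whose changes are costly. Thus $\dot x_1=x_2+w_1$, $\dot x_2=u+w_2$, $Cx=x_1$ and $D=0$. Here $k=2$ and $\CR(T)\sim9L^2/16$. The lower bound uses only the demand $w_1$.

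\section{Lower bounds}\label{s3}
Let $\Hs:=\bigcap_{j\ge0}\ker DA^j$ be the hidden subspace. Let $\sigma_0$ be the largest real part of an eigenvalue of $A|_\Hs$, with $\sigma_0=-\infty$ if $\Hs=\{0\}$. We use the following assumptions, the last of which specifies the marginal case.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item \textit{Stabilizability: $A+BF$ is Hurwitz for some $F$.}\label{a1}
\item \textit{Detectability: $A-G_1C-G_2D$ is Hurwitz for some $G_1,G_2$.}\label{a2}
\item \textit{$\sigma_0=0$.}\label{a3}
\end{enumerate}

\subsection{Hidden modes and linear estimates}
Let $\Ns$ be the spectral subspace of $A|_\Hs$ for the eigenvalues with nonnegative real part. Under \ref{a3}, write $A|_\Ns=S+N$, where $S$ is semisimple, $N$ is nilpotent and $SN=NS$. The group $e^{St}$ is bounded and almost periodic.

Fix a real Jordan basis $\{v_{b,m}:0\le m<k_b\}$ of $N$, so that $Nv_{b,0}=0$ and $Nv_{b,m}=v_{b,m-1}$. The $k_b$ are the sizes of the Jordan blocks of $A|_\Hs$ on the imaginary axis. Put
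\[
k:=\max_bk_b,\qquad \underline k:=\min_bk_b,\qquad \gamma:=1-\frac1{2k}.
\]
For a scalar function $g$, define
\begin{equation}\label{jet}
\Jet_bg:=e^{St}\sum_{m<k_b}g^{(m)}v_{b,m},\quad\text{so that}\quad
\Big(\frac d{dt}-A\Big)\Jet_bg=g^{(k_b)}e^{St}v_{b,k_b-1},\quad D\Jet_bg=0 .
\end{equation}
On $E:=\ker N\subset\Ns$ we use the peak of the free motion,
\[
|v|_*:=\sup_{t\in\mathbb R}|Ce^{St}v| .
\]
It is invariant under $e^{St}$. It is a norm, because $|v|_*=0$ forces $e^{St}v\to0$ by \ref{a2}. The next lemma is standard linear theory (proof in the Appendix).

\begin{lem}[{\bf Linear estimates}]\label{lin}
\textit{Assume \ref{a1}--\ref{a2}. The following hold on any interval $[0,t']$.}
\begin{enumerate}[(i)]
\item \textit{If $\dot p=Ap+w+h$ and $\dot x=Ax+Bu+w$, the \emph{tracking control} $u=F(x-p)$ gives
$\|u\|_2+\|x-p\|_{2,\infty}\le K(|x(0)-p(0)|+\|h\|_2)$.}
\item \textit{If $\dot z=Az+w+h$, then $\|z\|_\infty\le K(|z(0)|+\|h\|_2+\|Dz\|_2+\|Cz\|_\infty+\|w\|_\infty)$.}
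\item \textit{There are a matrix $G$ and a projection $\Pi$ onto $\Ns$ such that $\dot z=(A-GD)z+h$ implies}
\[
\tfrac d{dt}\Pi z=A\Pi z+\Pi h,\qquad \|(I-\Pi)z\|_{2,\infty}\le K(|z(0)|+\|h\|_2).
\]
\item \textit{If in (iii) also $z(0)=0$ and \ref{a3} holds, then $z=\sum_b\Jet_bg_b+r$, where $g_b^{(m)}(0)=0$ for $m<k_b$ and $\sum_b\|g_b^{(k_b)}\|_2+\|r\|_{2,\infty}\le K\|h\|_2$.}
\end{enumerate}
\end{lem}

\subsection{An accelerating sequence of displacements}
\begin{lem}[{\bf Accumulation of lag}]\label{adv}
\textit{Assume \ref{a1}--\ref{a3}. Let $v_0,\dots,v_{i-1}\in\Ns$ satisfy $Nv_0=0$, $Nv_m=v_{m-1}$ and $|v_0|_*=1$. Let $\lambda$ be a linear functional on $\Ns$ with $\lambda v_0=1$ and $\lambda N^i=0$. Fix $\beta\ge0$ and $\eta>0$ with $\beta+2\eta<1/(2i)$.}

\textit{For large $T$ and every policy with forecast $H\le T^\beta$, there is an input with $\|w\|_\infty\le K$ and $J_T^*(w)\le1+o(1)$ for which one of the following holds. Either the policy pays more than $L^2$, or $y:=\lambda e^{-St}\Pi x$ satisfies}
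\begin{equation}\label{lag}
|y|\ge\frac{2-\eta}{2+\eta}\,(2i-1)\Big(\frac1{2i}-\beta-2\eta\Big)L
\end{equation}
\textit{on an interval of length at least $T^\eta/2$.}
\end{lem}

\textbf{Proof:} We use inputs $w=\dot a\,e^{St}v_0$, with $a$ scalar and $a(0)=0$. The uncontrolled response is $f=ae^{St}v_0$, and $Df=0$. Write $y=a+q$, where $q=\lambda\zeta$ and $\zeta=e^{-St}\Pi(x-f)$.

\textbf{Step 1: The cost of accelerating.} By Lemma~\ref{lin}(iii), $\dot\zeta=N\zeta+e^{-St}\Pi(Bu+GDx)$. The function $s\mapsto\lambda e^{Ns}$ is a polynomial of degree less than $i$. By variation of constants, for each interval $I$ with $|I|\ge1$ there is thus a polynomial $Q$ of degree less than $i$ with
\begin{equation}\label{poly}
\sup_I|q-Q|\le K|I|^{i-1/2}\En(I)^{1/2}.
\end{equation}
Such polynomials satisfy $\sup_{[t,t+\sigma]}|Q'|\le K\sigma^{-1}\osc_{[t-\sigma,t]}Q$, by scaling and equivalence of norms. Hence there is a $K_1\ge1$ such that, for $1\le\tau\le\sigma$,
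\begin{equation}\label{acc}
\osc_{[t,t+\tau]}q\le K_1\frac\tau\sigma\osc_{[t-\sigma,t]}q+K_1\sigma^{i-1/2}\En([t-\sigma,t+\tau])^{1/2}.
\end{equation}

\textbf{Step 2: The input.} Put
\[
\ell=T^{1/(2i)}\log T,\qquad \tau_j=T^{1/(2i)-\eta}L^{-j(2+\eta)/(2i-1)},
\]
and let $m$ be the largest index with $\tau_m\ge T^{\beta+\eta}$. Take $\lfloor T/\ell\rfloor$ consecutive frames of length $\ell$. At the midpoint $s_0$ of each frame we launch an \textit{attack}, unless an earlier attack has succeeded or $\En([0,s_0])>L^2$.

Let $\varsigma=\pm1$ be such that $\varsigma y(s_0)\ge0$, and let $s_{j+1}=s_j+\tau_j$. In stage $j$ of the attack, $a$ changes linearly by $2\varsigma$ on the \textit{ramp} $[s_j+H,s_j+H+1]$. If $\osc_{[s_j,s_{j+1}]}q>\eta$, the attack is \textit{abandoned}. Otherwise it proceeds to stage $j+1$, or \textit{succeeds} if $j=m$. Outside the ramps, $a$ is constant.

A decision at time $s_j$ uses only the trajectory on $[0,s_j]$ and affects $w$ only after $s_j+H$. So $w$ is well defined. An attack lasts at most $2\tau_0=o(\ell)$.

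If an attack is abandoned at a stage $j\ge1$, then $\osc_{[s_{j-1},s_j]}q\le\eta$. Applying \eqref{acc} with $t=s_j$, $\tau=\tau_j$ and $\sigma=2K_1\tau_j\le\tau_{j-1}$ gives
\begin{equation}\label{pay}
\En([s_{j-1},s_{j+1}])\ge c\eta^2\tau_j^{1-2i}=c\eta^2L^{2+\eta}\tau_{j-1}^{1-2i}.
\end{equation}

\textbf{Step 3: The clairvoyant cost.} Let $g(0)=0$, and on each ramp let $g$ equal the mean of the two end values of $a$. Join consecutive values by a rescaled copy of a fixed smooth monotone step with flat ends. Keep $g$ constant after the last ramp. Then $|a-g|\le1$, and the derivatives of $g$ up to order $i$ are uniformly $o(1)$.

A gap of length $\tau$ between ramps contributes at most $K\tau^{1-2i}$ to $\|g^{(i)}\|_2^2$. The gaps that precede attacks contribute $KT\ell^{-2i}=o(1)$ in total. The gaps inside an attack with last stage $j\ge1$ contribute at most $K\tau_{j-1}^{1-2i}$, which is $o(1)$ for the last attack. All other attacks were abandoned while the running cost was at most $L^2$. By \eqref{pay}, they contribute at most $K\eta^{-2}L^{-\eta}$ together. Thus $\|g^{(i)}\|_2=o(1)$.

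Let $p=f-\Jet g$, with $\Jet$ as in \eqref{jet} for the given chain. Then $Dp=0$ and $|Cp|\le1+o(1)$. Tracking $p$ gives $J_T^*(w)\le1+o(1)$.

\textbf{Step 4: Some attack succeeds.} Suppose that the policy pays at most $L^2$. Then $|x|+|y|\le KL$ by Lemma~\ref{lin}(ii).

If an attack is abandoned at stage $0$, apply \eqref{acc} with $t=s_0$, $\tau=\tau_0$ and $\sigma=L^2\tau_0\le\ell/2$. Since $a$ is constant on $[s_0-\sigma,s_0]$, the first term on the right is $O(1/L)$. Together with \eqref{pay}, this shows that every abandoned attack costs at least $c\eta^2(L^2\tau_0)^{1-2i}$ in its frame. But
\[
\lfloor T/\ell\rfloor(L^2\tau_0)^{1-2i}=T^{(2i-1)\eta-o(1)}\gg L^2,
\]
so some attack succeeds. For that attack, $\varsigma y\ge(2-\eta)(m+1)$ on $[s_m+H+1,s_{m+1}]$. Now \eqref{lag} follows from $\tau_{m+1}<T^{\beta+\eta}$ and $\log L\le\log\log T$. \eop

\begin{thm}[{\bf Lower bounds}]\label{lower}
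\textit{Assume \ref{a1}--\ref{a3}.}
\begin{enumerate}[(a)]
\item \textit{If $H\le T^{o(1)}$, in particular if $H=0$, then $\liminf_{T\to\infty}\CR_H(T)/L^2\ge\gamma^2$.}
\item \textit{If $H\le T^\beta$ with $0\le\beta<1/(2\underline k)$, then $\liminf_{T\to\infty}\CR_H(T)/L^2>0$.}
\end{enumerate}
\end{thm}

\textbf{Proof:} \textbf{Part (a):} Take a chain of length $i=k$. The closure of $\{e^{St}\}$ is a compact group that commutes with $N$. Applying one of its elements and rescaling, we may assume $|Cv_0|=|v_0|_*=1$. Use Lemma~\ref{adv} with $\lambda v=\langle Cv_0,Cv\rangle$ and $\beta=\eta$.

As $\gamma<1$, we may assume that the policy pays at most $L^2$. Then $|x|\le KL$. By Lemma~\ref{lin}(iii) applied to $x-f$, the set where $|(I-\Pi)x|>1$ has measure at most $KL^2$. By almost periodicity, the set where $|e^{-St}-I|\le\eta$ fills a fraction $c_\eta$ of every long interval. Hence at some time in the interval of \eqref{lag},
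\[
|Cx|\ge|\lambda\Pi x|-K\ge|y|-K\eta L-K\ge(\gamma-K\eta)L-K .
\]
Let $T\to\infty$ and then $\eta\to0$.

\textbf{Part (b):} Take a chain of the Jordan basis with length $i=\underline k$, rescaled so that $|v_0|_*=1$. Let $\lambda$ be the coordinate along $v_0$, so that $\lambda N^i=0$. Lemma~\ref{lin}(ii) gives $|y|\le K(1+J_T(w;\pi w)^{1/2})$, and Lemma~\ref{adv} gives the claim. \eop

\section{An asymptotically optimal policy}\label{s4}
We now construct a policy that attains $\gamma$. The integral cost will be $o(L^2)$ times the optimum, so constant factors in it do no harm. The peak must be controlled exactly, and that is the task of Lemma~\ref{ladder}.

\subsection{Two causal filters}
The first filter reduces a chain of length $i$ to a first-order problem in which velocity is charged with the exponent $2i$. The second converts a solution of that problem back. Functions are extended by zero to negative times (proof in the Appendix).

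\begin{lem}[{\bf Thresholding and smoothing}]\label{filt}
\textit{Fix $1\le i\le k$ and $K_0>0$, and let $K$ depend on them. There are causal maps $\varphi\mapsto\hat g$ and $q\mapsto\tilde q$, whose outputs vanish at $0$ with their first $i-1$ derivatives, such that the following hold on every $[0,t']\subset[0,T]$.}
\begin{enumerate}[(i)]
\item \textit{Suppose that $g^{(m)}(0)=0$ for $m<i$, $\|g^{(i)}\|_2\le K_0$ and $\|\varphi-g\|_\infty\le K_0$. Then $\|\hat g^{(i)}\|_2\le K$, and $\theta=g-\hat g$ satisfies $\|\dot\theta\|_{2i}\le K$. Also $\|\theta^{(m)}\|_{2i}+\|\theta^{(m)}\|_\infty\le K$ for $1\le m<i$.}
\item \textit{Suppose that $q(0)=0$ and $|\dot q|\le K_0$. Then $\tilde q-q$ and $\tilde q^{(m)}$, $1\le m<i$, are uniformly $o(L)$, and for large $T$}
\[
\|\tilde q^{(i)}\|_2^2\le K(\log\log T)^{4i}\Big(1+\int|\dot q|^{2i}\Big).
\]
\end{enumerate}
\end{lem}

\subsection{Exponential feedback}
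\begin{lem}[{\bf Following a hidden path}]\label{ladder}
\textit{Assume \ref{a2}--\ref{a3}. Fix $K_0>0$ and a small $\eta>0$. For large $T$ there is a causal map $Y\mapsto q=\sum_bq_bv_{b,0}$, with $q(0)=0$ and $|\dot q|_*\le2k$, that has the following property. Let $\theta=\sum_b\theta_bv_{b,0}$ be absolutely continuous on $[0,t']\subset[0,T]$, with $\theta(0)=0$ and}
\[
\sum_b\int|\dot\theta_b|^{2k_b}\le K_0,\qquad |Y-Ce^{St}\theta|\le1+r,\qquad \|r\|_{2k}\le K_0 .
\]
\textit{Then, on $[0,t']$,}
\[
\sup|\theta-q|_*\le(\gamma+K\eta)L,\qquad \sum_b\int|\dot q_b|^{2k_b}\le K_{\eta,K_0}L^{2-\eta}.
\]
\end{lem}

\textbf{Proof:} We suppress $K_0$ in subscripts and assume $(1+\eta)^k\le2$.

\textbf{Step 1: Locating $\theta$.} By almost periodicity and compactness of the unit sphere, there are finitely many delays $s_l\ge0$ with $|v|_*\le(1+\eta)\max_l|Ce^{-Ss_l}v|$ on $E$. Hence the set
\[
\mathcal S(t):=\big\{v\in E:\ |Y(t-s_l)-Ce^{S(t-s_l)}v|\le1+\eta\ \text{ for all }l\big\}
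\]
is compact, with diameter at most $2(1+\eta)^2$.

Call $t$ \textit{good} if $\theta(t)\in\mathcal S(t)$. At a bad time, $r(t-s_l)+|\theta(t)-\theta(t-s_l)|_*>\eta$ for some $l$. Since $\|\theta_b-\theta_b(\cdot-s_l)\|_{2k_b}\le s_l\|\dot\theta_b\|_{2k_b}$, Chebyshev's inequality shows that the bad times have measure at most $K_\eta$.

\textbf{Step 2: The feedback.} Longer chains are cheaper to move slowly, so the chains need different speeds. To keep their lags from adding up, we use quotient norms. Let $E_i=\operatorname{span}\{v_{b,0}:k_b\ge i\}$, and define
\[
\nu_i(v):=\min_{a\in E_{i+1}}|v-a|_*,\qquad c_i:=(1+\eta)^{k-i},\qquad \nu:=\max_{1\le i\le k}c_i\nu_i .
\]
Thus $0=\nu_0\le\nu_1\le\dots\le\nu_k=|\cdot|_*\le\nu\le c_1|\cdot|_*$. Put $d_0=2(1+\eta)^2+\eta$ and $d=c_1(d_0+\eta)=2+O(\eta)$. Let
\[
R=L^{2-\eta},\qquad \Theta=R^{1/\gamma},\qquad \rho(s)=\min\big\{1,\ T^{-1}\Theta^{\,s/d-16/\eta-1}\big\}.
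\]
At time $t$, let $\tilde e$ minimize $\nu$ over $\mathcal S(t)-q(t-\frac\eta{2k})$, and put $\hat\nu=\nu(\tilde e)+c_1d_0$. Choose $a_i\in E_i$ with $|\tilde e-a_i|_*=\nu_{i-1}(\tilde e)$. The feedback is
\begin{equation}\label{fb}
\dot q=\sum_{i\in\mathcal I}\rho(\hat\nu)^{1/(2i)}\frac{a_i}{\nu(\tilde e)},\qquad
\mathcal I=\{1\le i\le k:\ \nu_i(\tilde e)-\nu_{i-1}(\tilde e)\ge2d\}.
\end{equation}
If $\mathcal S(t)$ is empty, set $\dot q=0$ and $\hat\nu=0$. We take Borel selections of the minimizers. Because of the delay, \eqref{fb} defines $q$ step by step.

Since $|a_i|_*\le2\nu(\tilde e)$, we have $|\dot q|_*\le2k$. Only the indices $i\le k_b$ contribute to $\dot q_b$, and $\rho\le1$, so
\begin{equation}\label{power}
\sum_b|\dot q_b|^{2k_b}\le K\rho(\hat\nu).
\end{equation}
With $e=\theta-q$, at good times we have
\begin{equation}\label{est}
|\tilde e-e|_*\le d_0\le d,\qquad \nu(e)\le\hat\nu\le\nu(e)+d .
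\end{equation}
Writing $\rho_e=\rho(\nu(e))$, this gives $\rho_e\le\rho(\hat\nu)\le\Theta\rho_e$.

\textbf{Step 3: A Lyapunov function.} Let
\[
V(e):=\sum_{i=1}^k\int_0^{c_i\nu_i(e)}\rho(s)^{1-1/(2i)}\,ds .
\]
This function is convex and $K$-Lipschitz. Its directional derivative is sublinear, so $\dot V\le V'(e;\dot\theta)+V'(e;-\dot q)$ almost everywhere.

Put $\Sigma=\sum_b|\dot\theta_b|^{2k_b}$. The seminorm $\nu_i$ involves only the coordinates with $k_b\le i$. Since $\rho_e\le1$, Young's inequality gives
\begin{equation}\label{young}
V'(e;\dot\theta)\le K\sum_b\rho_e^{1-1/(2k_b)}|\dot\theta_b|\le\frac\eta{16}\rho_e+K_\eta\Sigma .
\end{equation}

Now let $t$ be good and $i\in\mathcal I$. For $j<i$ we have $\nu_j(e-a_i)=\nu_j(e)$. For $j\ge i$, \eqref{est} gives
\begin{equation}\label{harm}
\nu_j(e-a_i)\le\nu_{i-1}(\tilde e)+d\le\nu_i(\tilde e)-d\le\nu_j(e).
\end{equation}
By convexity, no term of \eqref{fb} increases any $\nu_j(e)$.

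Suppose in addition that $\nu(e)\ge16d/\eta$, and choose $i$ with $c_i\nu_i(e)=\nu(e)$. Then $\nu_{i-1}(e)\le\nu_i(e)/(1+\eta)$, so
\[
\nu_i(e)-\nu_{i-1}(e)\ge\eta\nu(e)/2\ge8d .
\]
Hence $i\in\mathcal I$, and the first inequality in \eqref{harm} gives $\nu_i(e-a_i)-\nu_i(e)\le-\eta\nu(e)/4$. As $\nu(\tilde e)\le2\nu(e)$ and $\Theta^{1-1/(2i)}\le R$,
\[
V'(e;-\dot q)\le-\frac\eta8\,\rho_e^{1-1/(2i)}\rho(\hat\nu)^{1/(2i)}\le-\frac\eta{16}\Big(\rho_e+\frac{\rho(\hat\nu)}R\Big).
\]
If instead $\nu(e)<16d/\eta$, then $\rho_e\le\rho(\hat\nu)\le1/T$. At bad times, $V'(e;-\dot q)\le K$. Combining the three cases with \eqref{young},
\[
\dot V+\frac{\eta}{16R}\,\rho(\hat\nu)\le K_\eta\big(\Sigma+T^{-1}+\mathbf 1_{\{t\text{ bad}\}}\big).
\]

\textbf{Step 4: Conclusion.} Integration gives $V\le K_\eta$ and $\int\rho(\hat\nu)\le K_\eta R$. The second claim follows from \eqref{power}. Further, $\rho(s)=1$ for $s\ge d(\log T/\log\Theta+16/\eta+1)$. The term $i=k$ of $V$ therefore gives
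\[
|e|_*\le d\,\frac{\log T}{\log\Theta}+K_\eta=\frac{d\gamma}{2-\eta}\,\frac{\log T}{\log L}+K_\eta .
\]
Since $\log L\sim\log\log T$, the first claim follows. \eop

\subsection{Control with a known bound on the optimum}
Fix a projection $\Pi_E$ of $\mathbb R^n$ onto $E$. With a view to restarts, we allow a nonzero initial state.

\begin{thm}[{\bf Known budget}]\label{budget}
\textit{Assume \ref{a1}--\ref{a3}, and fix $M\ge1$ and $\epsilon\in(0,1)$. For large $T$ there is a causal rule, depending on $x(0)$ and on a number $P>0$, with the following property. Let $(x^*,u^*)$ be a trajectory for the same input on $[0,t']$, $t'\le T$, with cost at most $P^2$ and $|x^*(0)-x(0)|\le MP$. Then, on $[0,t']$,}
\[
\sup|\Pi_E(x-x^*)|_*\le(\gamma+\epsilon)LP,\qquad
\|(I-\Pi_E)(x-x^*)\|_\infty+\|u\|_2+\|Dx\|_2\le\epsilon LP .
\]
\end{thm}

\textbf{Proof:} By scaling, take $P=1$. Constants may depend on $M$. Add $z_0=e^{(A+BF)t}(x(0)-x^*(0))$ to $x^*$, and $Fz_0$ to $u^*$. This moves $x^*$ by $O(1)$, and afterwards
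\[
x^*(0)=x(0),\qquad \|u^*\|_2+\|Dx^*\|_2\le K,\qquad |Cx^*|\le1+r_0,\qquad \|r_0\|_{2,\infty}\le K .
\]

The rule first runs two observers, both started at $x(0)$:
\begin{equation}\label{obs}
\dot p^0=(A-G_1C-G_2D)p^0+w,\qquad \dot p^1=(A-GD)p^1+w .
\end{equation}
The error $p^0-x^*$ solves a Hurwitz system with input $-Bu^*-G_1Cx^*-G_2Dx^*$, so it is bounded by $K$. Lemma~\ref{lin}(iv), with $h=-Bu^*-GDx^*$, gives
\[
p^1-x^*=\sum_b\Jet_bg_b+r_1,\qquad \|g_b^{(k_b)}\|_2+\|r_1\|_{2,\infty}\le K .
\]
In particular, $\|Dp^1\|_2\le K$. The coordinate $\varphi_b$ of $e^{-St}\Pi(p^1-p^0)$ along $v_{b,0}$ is known to the controller, and $|\varphi_b-g_b|\le K$.

Next, apply Lemma~\ref{filt}(i) to each $\varphi_b$, with $i=k_b$. Put $p^2=p^1-\sum_b\Jet_b\hat g_b$ and $\theta=\sum_b(g_b-\hat g_b)v_{b,0}$. Then
\[
p^2-x^*=e^{St}\theta+r_2,\qquad \|r_2\|_{2k}+\|r_2\|_\infty\le K .
\]
So Lemma~\ref{ladder} applies to the known signal $Y=Cp^2$, with $r=r_0+|Cr_2|$. Let $q$ be its output.

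Finally, apply Lemma~\ref{filt}(ii) to each $q_b$, and put $p^3=p^2-\sum_b\Jet_b\tilde q_b$. By \eqref{jet},
\[
p^3-x^*=e^{St}(\theta-q)+o(L),\qquad Dp^3=Dp^1,\qquad \|\dot p^3-Ap^3-w\|_2=o(L).
\]
The rule is $u=F(x-p^3)$. By Lemma~\ref{lin}(i), $\|u\|_2+\|x-p^3\|_{2,\infty}=o(L)$. Since $e^{St}(\theta-q)\in E$, both claims follow when $\eta$ in Lemma~\ref{ladder} is small. \eop

\subsection{The optimal ratio}
It remains to remove the knowledge of $P$ without adding up the lags of successive restarts. This gives the main result.

\begin{thm}[{\bf Price of causality}]\label{main}
\textit{Assume \ref{a1}--\ref{a2}.}
\begin{enumerate}[(a)]
\item \textit{If $\sigma_0<0$, then $\CR(T)\le K$ for all $T$.}
\item \textit{If $\sigma_0=0$, and $k$ is the size of the largest Jordan block of $A|_\Hs$ on the imaginary axis, then}
\[
\lim_{T\to\infty}\Big(\frac{\log\log T}{\log T}\Big)^2\CR(T)=\Big(1-\frac1{2k}\Big)^2 .
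\]
\textit{The limit is the same for $\CR_H$ whenever $H\le T^{o(1)}$.}
\item \textit{If $\sigma_0>0$, then $cT\le\CR(T)\le KT$ for large $T$.}
\end{enumerate}
\end{thm}

\textbf{Proof:} Parts (a) and (c) are proved in the Appendix. For (b), Theorem~\ref{lower}(a) leaves only the upper bound with $H=0$. Fix $\eta,\epsilon\in(0,1)$ and $W\ge1$.

\textbf{Step 1: Epochs.} The value $J_t^*=J_t^*(w)$ is known at time $t$ and is nondecreasing. It is continuous, because trajectories with $\|u\|_2$ bounded are equicontinuous and an optimal control can be extended by zero. We use $u=0$ while $J_t^*=0$, which costs nothing. So assume $J_T^*>0$.

For $m\in\mathbb Z$, put $P_m=(1+\eta)^m$ and $t_m=\inf\{t:J_t^*\ge P_m^2\}\wedge T$. Let $\bar m$ be the least index with $t_{\bar m}=T$; then $P_{\bar m}\le(1+\eta)(J_T^*)^{1/2}$. For $m\le\bar m$, epoch $m$ is $[t_{m-1},t_m]$.

Let $(x^m,u^m)$ be optimal on $[0,t_m]$. It has cost at most $P_m^2$ and is known at time $t_m$. Lemma~\ref{lin}(ii), applied to $x^m-x^{m-1}$, gives $|x^m(t_{m-1})-x^{m-1}(t_{m-1})|\le MP_m$, where $M$ depends only on the system.

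\textbf{Step 2: The policy.} In epoch $m$, simulate the rule of Theorem~\ref{budget} with $P=P_m$ and initial state $x^{m-1}(t_{m-1})$. Denote its state and control by $(X^m,U^m)$. During the epoch, put $Z^m=X^m-x^m$ and $v^m=\Pi_EZ^m$.

At time $t_m$ the controller learns $Z^m(t_m)$, and it removes this lag gradually. For $t\ge t_m$, let
\[
v^m(t)=\Big(1-\frac{t-t_m}W\Big)^+e^{S(t-t_m)}v^m(t_m),\qquad \dot Z^m=AZ^m+BF(Z^m-v^m).
\]
By Theorem~\ref{budget} and Lemma~\ref{lin}(i), for all $t\ge t_{m-1}$,
\begin{equation}\label{hand}
|v^m|_*\le(\gamma+\epsilon)LP_m,\qquad |Z^m-v^m|\le K(\epsilon+W^{-1/2})LP_m .
\end{equation}
The second bound also holds for the $L^2$ norm of $Z^m-v^m$ on $[t_m,T]$.

In epoch $m$ we apply $u=U^m+\sum_{l<m}F(Z^l-v^l)$. This policy is causal. Its state is $x=x^m+\sum_{l\le m}Z^l$. Indeed, this function solves the state equation, is continuous at each $t_m$, and tends to the uncontrolled state as $m\to-\infty$.

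\textbf{Step 3: The cost.} Since $Dv^l=0$ and $\sum_{l\le\bar m}P_l\le2P_{\bar m}/\eta$,
\[
\|u\|_2+\|Dx\|_2\le K\eta^{-1}(\epsilon+W^{-1/2})LP_{\bar m}.
\]

Fix $t$. The term $v^l(t)$ is present only if $t_{l-1}\le t<t_l+W$. At most one such $l$ has $t_{l-1}\le t-W$, and for it we use \eqref{hand}. For each of the others, $Z^l$ starts from a value of size at most $MP_l$ and solves $\dot Z^l=AZ^l+B(U^l-u^l)$ on $[t_{l-1},t\wedge t_l]$. This interval is shorter than $W$, so $|v^l(t)|_*\le K_W(1+\epsilon L)P_l$. Summing,
\[
J_T(w;u)^{1/2}\le\Big(\gamma+K\eta^{-1}\big(W^{-1/2}+K_W\epsilon\big)+o(1)\Big)(1+\eta)\,L\,(J_T^*)^{1/2}.
\]
Let $T\to\infty$, $\epsilon\to0$, $W\to\infty$ and $\eta\to0$, in this order. \eop

\section{Forecasts and linear policies}\label{s5}
The largest block fixes the constant in Theorem~\ref{main}. The smallest block fixes the length of forecast that removes the growth.

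\begin{thm}[{\bf Critical forecast}]\label{forecast}
\textit{Assume \ref{a1}--\ref{a3}. For $H\ge2$ we have $\CR_H(T)\le K(1+TH^{-2\underline k})$. Hence, for $H=T^\beta$, the ratio is bounded as $T\to\infty$ if $\beta\ge1/(2\underline k)$, and is of order $L^2$ if $0\le\beta<1/(2\underline k)$.}
\end{thm}

\textbf{Proof:} By Theorems~\ref{lower}(b) and~\ref{main}(b), only the first claim needs proof. Put $\ell=H/2$, $t_j=j\ell\wedge T$, $I_j=[t_j,t_{j+1}]$ and $P^2=J_T^*$. Let $(x^j,u^j)$ be optimal on $[0,t_{j+1}]$, and let $\Delta_j=J^*_{t_{j+1}}-J^*_{t_j}$, so that $\sum_j\Delta_j=P^2$.

The running cost of $x^j$ on $I_j$ is at most $\Delta_j$. The objective is a quadratic plus a convex term, so its excess over the minimum is at least the running cost of the deviation from the minimizer. Hence $z=x^{j+1}-x^j$ has running cost at most $\Delta_{j+1}$ on $[0,t_{j+1}]$. By Lemma~\ref{lin}(ii) and (iv),
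\[
\|z\|_\infty\le KP,\qquad z=\sum_b\Jet_bg_b+r,\qquad \|g_b^{(k_b)}\|_2+\|r\|_{2,\infty}+\|\dot r-Ar\|_2\le K\Delta_{j+1}^{1/2}.
\]

Let $\chi$ be a fixed smooth step from $0$ to $1$ with flat ends, rescaled to $I_j$. On $I_j$, define
\[
p=x^j+\sum_b\Jet_b(\chi g_b)+\chi r .
\]
On the last interval $z=0$, and we take $p=x^j$. Then $p$ is continuous, can be computed with forecast $H$, and satisfies $|Cp|\le KP$.

On $I_j$ we use Leibniz' rule and the interpolation inequality $\ell^m\|g^{(m)}\|_2\le K(\|g\|_2+\ell^i\|g^{(i)}\|_2)$ for $m\le i$. They give
\[
\int_{I_j}\big(|\dot p-Ap-w|^2+|Dp|^2\big)\le K\big(\Delta_j+\Delta_{j+1}+\ell^{1-2\underline k}P^2\big).
\]
Sum over $j$ and track $p$. \eop

The nonlinearity in Section~\ref{s4} cannot be avoided.

\begin{thm}[{\bf Linear policies}]\label{linear}
\textit{Assume \ref{a1}--\ref{a3}. For large $T$, every linear policy, with any forecast, has ratio at least $cT^{(2k-1)/(4k-1)}$.}
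\end{thm}

\textbf{Proof:} Let $\kappa$ be the ratio and $\ell=T^{1/(4k-1)}$. Choose $b$ with $k_b=k$ and a nonzero $g\in C_c^\infty(0,1)$. For $0\le j<\lfloor T/\ell\rfloor$, put $g_j(t)=g(t/\ell-j)$ and $w_j=(\frac d{dt}-A)\Jet_bg_j$.

Tracking $p=0$ gives $J_T^*(w_j)\le K\|w_j\|_2^2\le K\ell^{1-2k}$. By Lemma~\ref{lin}(ii), the response $x_j$ of the policy satisfies $|x_j|\le K\sqrt\kappa\,\ell^{1/2-k}$. Let $\En_j$ be its running cost.

The coordinate $q$ of $e^{-St}\Pi(x_j-\Jet_bg_j)$ along $v_{b,0}$ satisfies $|q+g_j|\le K|x_j|$, and it obeys \eqref{poly} with $i=k$. On $[j\ell,(j+1)\ell]$, $g_j$ is at distance at least $c$ from the polynomials of degree less than $k$. So either $\kappa\ge c\ell^{2k-1}$, or $\En_j\ge c\ell^{1-2k}$ for all $j$.

In the second case, take $w=\sum_j\varsigma_jw_j$ with independent uniform signs. Then $J_T^*(w)\le J_T(w;0)\le K$. By linearity, the expected running cost of the policy is $\sum_j\En_j\ge cT\ell^{-2k}=c\ell^{2k-1}$. \eop

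\section{Queueing control: three objectives without a forecast}\label{s6}
Consider a fluid queue with arrival rate $\alpha\ge0$, service rate $\mu\ge0$ and $x(0)=0$. The dynamics are $\dot x=\alpha-\mu$ when $x>0$, and $\dot x=(\alpha-\mu)^+$ when $x=0$. Unlike \cite{DKH}, we put no upper bound on $\mu$ and allow unused capacity. For the three objectives of \cite{DKH}, with ideal service rate $\mu_{id}\ge0$, consider the positive targets
\[
\sup_{t\le T}x\le P,\qquad \int_0^Tx\,dt\le Q,\qquad \int_0^T(\mu-\mu_{id})^2\,dt\le U .
\]
We assume $Q\le PT$, since a larger $Q$ is redundant. Call $\alpha$ \textit{feasible} if some control meets the targets. Let $\Gamma$ be the infimum of the factors within which a causal policy, knowing the targets, can meet all three for every feasible $\alpha$.

\begin{thm}[{\bf Causal frontier}]\label{queue}
\textit{Let $\Lambda=QU/P^3\ge1$ and $R\ge2$. For every feasible $\alpha$, the feedback}
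\[
\mu=\mu_{id}+\sqrt{Ux/Q}\;R^{(x/P-2)^+}
\]
\textit{meets the peak target within the factor $4+\frac{\log\Lambda}{2\log R}$, and the other two within $3R$. Further, $\Gamma\sim\frac12\log\Lambda/\log\log\Lambda$ as $\Lambda\to\infty$, uniformly in the other parameters.}
\end{thm}

Up to the level $2P$, this is the speed-scaling rule that makes power proportional to backlog \cite{BCP}.

\textbf{Proof:} Rescale so that $P=U=1$ and $Q=\Lambda\le T$. Write $u=\mu-\mu_{id}$ and $L=\log\Lambda/\log\log\Lambda$.

\textbf{Upper bound:} The feedback is $u=\kappa(x):=\sqrt{x/\Lambda}\,R^{(x-2)^+}$. Let $(x^*,u^*)$ meet the targets, and put $e=x-x^*$ and $V=2\sqrt2R\int_0^{e^+}\kappa$. When $e>0$ we have $\dot e\le u^*-\kappa(x)$, and hence
\[
\dot V\le\sqrt2R\big((u^*)^2-\kappa(e)\kappa(x)\big).
\]
If $e>x^*$, then $\kappa(x)\le\sqrt2R\,\kappa(e)$. Otherwise $x\le2x^*\le2$, and $\kappa(x)^2\le2x^*/\Lambda$. In all cases,
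\[
\dot V+u^2\le\sqrt2R(u^*)^2+2x^*/\Lambda .
\]
Thus $V+\int u^2\le\sqrt2R+2\le2\sqrt2R$, and $\int x\le\Lambda\int u^2$. If $e\ge3$, then $\Lambda^{-1/2}R^{e-3}\le\int_0^e\kappa\le1$, which gives the peak bound. The choice $R=L/6$ gives $\Gamma\le(\frac12+o(1))L$.

\textbf{Lower bound:} We adapt Lemma~\ref{adv}. Fix a small $\eta>0$, and take frames of length $\ell=\sqrt\Lambda\log\Lambda$ in $[0,\Lambda]$. Put $\tau_j=\Lambda^{1/2-\eta}L^{-j(1+\eta)}$, and let $m$ be the largest index with $\tau_m\ge\Lambda^\eta$.

An attack is launched at the start $s_0$ of each frame, unless one has succeeded or the policy has already spent $\int u^2>L$. We set $\alpha=\mu_{id}$, except that stage $j$ adds one unit of work on $[s_j,s_j+1]$, where $s_{j+1}=s_j+\tau_j$. The attack is abandoned at stage $j$ if $\int_{s_j}^{s_{j+1}}|u|>\eta$, which costs the policy at least $\eta^2/\tau_j$. It succeeds if stage $m$ is passed.

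The clairvoyant server clears each unit at a constant extra rate, finishing when the next unit arrives or the frame ends. It meets the first two targets. An attack with last stage $j$ costs it at most $2/\ell+2L^{-1-\eta}/\tau_j$. Its total server cost is therefore at most $2\Lambda/\ell^2+2\eta^{-2}L^{-\eta}+2/\tau_m=o(1)$, and $\alpha$ is feasible.

Abandoned attacks in all frames would cost the policy at least $\lfloor\Lambda/\ell\rfloor\eta^2/\tau_0\gg L$. So either its server cost exceeds $L$, or some attack succeeds. In the latter case its peak is at least $(1-\eta)(m+1)\ge(\frac12-K\eta)L$. \eop

\section{Conclusions}\label{s7}
For stabilizable and detectable linear systems, the loss due to causality under the objective \eqref{cost} can be read from the modes that only the peak term observes. For marginal modes it grows slowly, with a constant fixed by one integer. Attaining this rate requires nonlinear control, and removing the growth requires a forecast that is a power of the horizon.

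\section*{Future work}
Theorem~\ref{main}(b) is asymptotic, and our proof does not give useful constants for moderate $T$. We have not determined the leading constant in the unstable case, or under forecasts $T^\beta$ with $\beta>0$. Nonlinear dynamics and compact control sets, as in the general model of \cite{DKH}, are not covered.

\appendix
\subsection*{Proof of Lemma \ref{lin}}
If $A_0$ is Hurwitz and $\dot z=A_0z+h_1+h_2$, Young's convolution inequality gives $\|z\|_\infty\le K(|z(0)|+\|h_1\|_2+\|h_2\|_\infty)$. When $h_2=0$, the same bound holds for $\|z\|_2$. Taking $A_0=A+BF$ gives (i), and $A_0=A-G_1C-G_2D$ gives (ii).

For (iii), consider the pair induced by $(D,A)$ on $\mathbb R^n/\Ns$. Its unobservable subspace is $\Hs/\Ns$, on which the dynamics are Hurwitz. So this pair is detectable, and there is a $G$ such that $A-GD$ is Hurwitz on the quotient. On $\Ns$ we have $A-GD=A$. Hence $\Ns$ is the spectral subspace of $A-GD$ for the closed right half-plane. Take $\Pi$ to be the corresponding spectral projection.

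For (iv), $\zeta=e^{-St}\Pi z$ solves $\dot\zeta=N\zeta+e^{-St}\Pi h$. The vector $\sum_{b,m}g_b^{(m)}v_{b,m}$ is the state of a controllable system with matrix $N$ and controls $g_b^{(k_b)}$. Apply (i) to this system, started at zero, to track $\zeta$. \eop

\subsection*{Proof of Lemma \ref{filt}}
For $i=1$, take $\hat g=0$ and $\tilde q=q$. Let $i\ge2$, and write $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$. If $\psi\in C_c^\infty$ has mean zero, then $\sup_\omega\sum_j|\widehat\psi(2^j\omega)|^2<\infty$. By Plancherel and Cauchy--Schwarz, uniformly in $\delta>0$,
\begin{equation}\label{LP}
\sum_j\|\psi_{\delta2^j}*h\|_2^2\le K\|h\|_2^2,\qquad
\Big\|\sum_j\psi_{\delta2^j}*h_j\Big\|_2^2\le K\sum_j\|h_j\|_2^2 .
\end{equation}
Fix $\phi\in C_c^\infty(1,2)$ with $\int\phi=1$ and $\int t^m\phi=0$ for $1\le m\le i$. All convolutions below are causal. We may therefore extend $g^{(i)}$, $\varphi-g$ and $\dot q$ by zero beyond $t'$.

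\textbf{Part (i):} Let $h=g^{(i)}$, $\chi=\phi_1+\phi_2$ and $\psi=\phi_1-\phi_2$. By telescoping,
\[
\phi*\phi*g=\sum_{j\ge0}\chi_{2^j}*d_j,\qquad d_j:=\psi_{2^j}*g,
\]
and the sum is locally finite. The moment conditions give $\psi=\Psi^{(i)}$, where $\Psi\in C_c^\infty(1,4)$ has mean zero. Thus $d_j=2^{ij}\Psi_{2^j}*h$.

With $\tau=K_0\|\psi\|_1$ and $s(y)=\operatorname{sign}(y)(|y|-\tau)^+$, define
\[
\hat d_j=s(\psi_{2^j}*\varphi),\qquad \hat g=\sum_{j\ge0}\chi_{2^j}*\hat d_j .
\]
Since $|\psi_{2^j}*\varphi-d_j|\le\tau$, we have $|\hat d_j|\le|d_j|$ and $|d_j-\hat d_j|\le\min\{2\tau,|d_j|\}$. Applying \eqref{LP} to $\chi^{(i)}$ and then to $\Psi$,
\[
\|\hat g^{(i)}\|_2^2\le K\sum_j2^{-2ij}\|d_j\|_2^2\le K\|h\|_2^2 .
\]

Let $\mathcal Mh$ be the Hardy--Littlewood maximal function, for which $\|\mathcal Mh\|_2\le K\|h\|_2$. On $[t-2^{j+2},t]$ we have $|d_j|\le K2^{ij}\mathcal Mh(t)$. For $1\le m<i$, Taylor's formula gives
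\[
|(g-\phi*\phi*g)^{(m)}(t)|\le K\int_{t-4}^t|h|\le K\min\{1,\mathcal Mh(t)\}.
\]
Therefore
\[
|\theta^{(m)}|\le K\sum_{j\ge0}2^{-j}\min\{1,2^{ij}\mathcal Mh\}\le K\min\{1,(\mathcal Mh)^{1/i}\},
\]
where the sum is split at $2^{ij}\mathcal Mh=1$. This gives both the $L^\infty$ and the $L^{2i}$ bounds.

\textbf{Part (ii):} Put $\delta=(\log\log T)^{-2}$ and $j_*=\lceil\log_2T\rceil$. For $0\le j<j_*$, let $h_j$ be the part of $\dot q$ on which $K_02^{-j-1}<|\dot q|\le K_02^{-j}$. Let $h_{j_*}$ be the rest, and define
\[
\tilde q(t)=\sum_{j=0}^{j_*}\int_0^t\phi_{\delta2^j}*h_j .
\]
Each term differs from $\int_0^th_j$ by at most $K\delta2^j\|h_j\|_\infty\le K\delta$. So $|\tilde q-q|\le K\delta\log T=o(L)$. For $1\le m<i$, we have $|\tilde q^{(m)}|\le K\delta^{1-m}\sum_j2^{-jm}=o(L)$. Finally, $\phi^{(i-1)}$ has mean zero, and \eqref{LP} gives
\[
\|\tilde q^{(i)}\|_2^2\le K\sum_j(\delta2^j)^{2-2i}\|h_j\|_2^2\le K\delta^{2-2i}\Big(\int|\dot q|^{2i}+T2^{-2ij_*}\Big).
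\]
Since $T2^{-2ij_*}\le1$, the claim follows. \eop

\subsection*{Proof of Theorem \ref{main}, parts (a) and (c)}
\textbf{Upper bounds:} Let $(x^*,u^*)$ be optimal, and track the observer $p^0$ of \eqref{obs}. Its error equation gives
\[
\|p^0-x^*\|_{2,\infty}+\|\dot p^0-Ap^0-w\|_2\le K\big(\|u^*\|_2+\|Dx^*\|_2+\|G_1Cx^*\|_2\big).
\]
By Lemma~\ref{lin}(i), the cost is at most $K(1+|G_1|^2T)J_T^*$. If $\sigma_0<0$, the pair $(D,A)$ is detectable and we may take $G_1=0$.

\textbf{Lower bound in (c):} Let $\Ns^+\subset\Ns$ be the spectral subspace for the open right half-plane. Let $\Pi^+$ be $\Pi$ followed by the spectral projection onto $\Ns^+$. Fix a nonzero $v\in\Ns^+$, take independent uniform signs $\varsigma_j$, and put
\[
w(t)=\sum_{0\le j<\lfloor T\rfloor}\varsigma_j\mathbf 1_{[j,j+1)}(t)\,e^{A(t-j)}v,\qquad p(t)=-\int_t^Te^{A(t-s)}w(s)\,ds .
\]
Then $|p|\le K$, $\dot p=Ap+w$ and $Dp=0$. Tracking $p$ gives $J_T^*(w)\le K$.

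Consider a causal policy with state $x$ and cost $J$, and let $z=\Pi^+(x-p)$. By Lemma~\ref{lin}(iii), $\dot z=Az+\Pi^+(Bu+GDx)$. This equation is stable backwards in time. Using Lemma~\ref{lin}(ii) to bound $z(T)$, we get $\|z\|_2^2\le K(1+J)$.

For $1\le j<\lfloor T\rfloor$ and $t\in[j-1,j]$, the state $x(t)$ does not depend on $\varsigma_j$. Changing that sign changes $p(t)$ by $\pm2e^{A(t-j)}v$. Hence $\mathbb E|z(t)|^2\ge c$ for these $t$, and $\mathbb EJ\ge cT-K$. Some choice of signs therefore gives $J\ge cT-K$. \eop

\end{document}
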